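# I. THE NUMBER OF PARALLEL ROUNDS NEEDED FOR DETERMINISTIC MINIMIZATION OF A QUADRATIC WITHOUT DERIVATIVES

Claude

*Autonomous unpublished manuscript*

# II. RANDOMIZED ALGORITHMS IN HIGH DIMENSION

## Abstract

A convex quadratic in $n$ variables can be minimized from function values in two classical ways. One is a Krylov iteration with difference gradients, which keeps about $n$ processors busy. The other recovers the whole Hessian, which can occupy about $n^2/2$. We ask whether anything useful lies between them.

In Part I we show that, for deterministic algorithms in the worst case, nothing does. Suppose $p$ exact values are taken in each round and the condition number is at most $\kappa$, where $\kappa\ge2$. Then the least number of rounds that reduces the error by a factor $\varepsilon\le1/2$ is, within absolute constant factors,

$$1+\min\{\,n^2/p,\ (1+n/p)\sqrt\kappa\,\log(1/\varepsilon)\,\}.$$

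This holds for all $n$ and $p$. The lower bound remains true when values are replaced by arbitrary linear functionals of the Hessian.

In Part II we allow randomization, at the price of a restriction on the dimension. For fixed $r$ and $\kappa$, no algorithm with $r$ rounds and $o(n^2)$ values improves asymptotically on the error bound for $r$ Chebyshev steps. A quantitative form gives at least $R/6$ rounds whenever $p\le cn^2/R^6$, where $R=\sqrt\kappa\log(1/\varepsilon)$. The randomized question for larger $p$ is left open.

## Chapter 1

### 1.1 Introduction

When several processors are available, an algorithm that uses no derivatives proceeds in *rounds*. In each round it chooses up to $p$ points, using only the results of earlier rounds, and receives the exact function values there. After the last round it names an estimate $x$ of the minimum. We count rounds and place no limit on arithmetic.

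The first test of such an algorithm is the quadratic

$$\psi(x)=a-b^Tx+\tfrac12x^TAx,\qquad I\preceq A\preceq\kappa I,\tag{1.1a}$$

where $a$, $b\neq0$ and $A$ are unknown and $\kappa\ge 2$ is known. We write $x^*=A^{-1}b$ and

$$\operatorname{err}(x)=\|x-x^*\|_A/\|x^*\|_A,\qquad R=\sqrt\kappa\,\log(1/\varepsilon).$$

Two methods are standard.

a) Central differences give a gradient exactly from $2n$ values. With $\mathcal C_r$ the Chebyshev polynomial of degree $r$, the Chebyshev iteration uses $r$ gradients to reach error at most

$$\varepsilon_r=1\big/\mathcal C_r\!\left(\tfrac{\kappa+1}{\kappa-1}\right),\qquad e^{-3r/\sqrt\kappa}\le\varepsilon_r\le2e^{-2r/\sqrt\kappa}.\tag{1.1b}$$

Its disadvantage is that it has no use for more than $2n$ processors.

b) The values at $(n+1)(n+2)/2$ fixed points determine $\psi$. They may all be taken at once, but their number does not fall when $\kappa$ is moderate.

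Nazareth [1] showed that many minimization algorithms, applied to a quadratic, carry out one and the same tridiagonalization of $A$. In his Section 4.14 he proposed doing this without derivatives, estimating about one column of the Hessian per iteration. In his Part II he built conjugate directions directly, and suggested revising many of them simultaneously. This raises the question of what is gained by collecting more than one column's worth of information at a time. The same question arises in parallel conjugate direction methods [2], and in quasi-Newton methods that spend spare processors on part of the Hessian [3].

### 1.2 Overview

Throughout, $c$ and $C$ denote positive absolute constants.

**1.2.1.** Part I answers the question for deterministic algorithms.

**Theorem 1.1.** *Let $n,p\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/2$. Let $N$ be the least number of rounds in which a deterministic algorithm, taking at most $p$ values per round, attains $\operatorname{err}(x)\le\varepsilon$ on every quadratic (1.1a). Then*

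$$cN\le1+\min\{\,n^2/p,\ (1+n/p)R\,\}\le CN .$$

When $R<n$ there are thus three ranges. Up to $p=n$ the speed-up is linear. From $p=n$ to $p=n^2/R$ further processors gain at most a constant factor. Beyond that, one may as well recover the Hessian.

The lower bound holds for much more general information. By a *measurement* of $A$ we mean a number $\langle M,A\rangle=\operatorname{tr}(MA)$, where the symmetric matrix $M$ is chosen by the algorithm. Once $a$ and $b$ are known, a function value is one measurement and an exact line search is two. A gradient or a column of the Hessian is $n$ measurements.

**Theorem 1.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa\ge2$. Suppose a deterministic algorithm is given a unit vector $b$, and makes at most $m\le c_0n^2$ measurements in at most $r$ rounds. Then for some $A$ with $I\preceq A\preceq\kappa I$,*

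$$\operatorname{err}(x)\ge c_0\exp\!\big(-C_0\min\{r,\ m/n\}/\sqrt\kappa\,\big).$$

So a round, however wide, is worth no more than a bounded number of columns of the tridiagonalization, until a fixed fraction of the whole Hessian has been read.

**1.2.2.** Part II treats randomized algorithms. Here we obtain the exact constant, but need a larger dimension.

**Theorem 1.3.** *Let $\kappa\ge2$, $r\ge1$ and $0<\eta\le1/2$, and suppose that*

$$n\ge\frac{64r}{\eta^2},\qquad m\le\frac{c\,\eta^2n^2}{r^4\Lambda},\qquad\text{where }\ \Lambda=\log\frac{r\kappa}{\eta\,\varepsilon_r}.$$

*For every randomized algorithm that takes at most $m$ values in $r$ rounds, there is a quadratic (1.1a) on which $\operatorname{err}(x)\ge(1-\eta)\varepsilon_r$ with probability at least $1-\eta$. The same holds for measurements, if $b$ is disclosed at the end of the first round.*

Method a) attains $\varepsilon_r$ with $2nr$ values. Hence, for fixed $r$ and $\kappa$, it is asymptotically optimal among all algorithms that use $o(n^2)$ values.

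**1.2.3.** The classical lower bound for quadratics is that of Nemirovski and Yudin [4], for deterministic algorithms using gradients. Randomized versions are due to Braverman et al. [5], Dereziński, Epperly and Meyer [6], and Shamir [7].

The study of parallel rounds in convex minimization goes back to Nemirovski [8]; see also [9]. The closest result we know for quadratics is Lemma A.9 of Novoselov et al. [10]. It treats $s$ rounds of $q$ gradients on a problem of dimension up to $768qs^2$. These bounds for quadratics need a dimension larger than the number of points queried. They therefore do not apply once a round contains $n$ points.

Dorn et al. [11] bound the total number of exact values for quadratics, and also record methods a) and b). For $p\le n$, Theorem 1.1 is a statement of that kind; our main concern is $p>n$. Kacham and Woodruff [12] trade rounds against linear measurements in the different problem of noisy low-rank recovery. We know of no earlier bound on rounds that covers the range $n<p<n^2$ for quadratics.

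# Part I. Deterministic Algorithms

## Chapter 2. Chains

### 2.1 Outline and Notation

The adversary of [4] reveals a tridiagonal matrix one link at a time. Each new basis vector is taken orthogonal to all the points queried so far. For us no such vector need exist. We shall add each link regardless, and cancel its effect on earlier answers by a small dense correction.

Two difficulties result. First, the corrections couple the chain to directions that the algorithm can measure at once. The least eigenvalue is only of order $1/\kappa$, so even a weak coupling matters. This chapter removes the coupling exactly, by eliminating one extra direction per link. Second, the corrections may accumulate. That is dealt with in Chapter 3.

We write $u\vee w=uw^T+wu^T$, and $\|\cdot\|$ for the spectral norm. Fix

$$\theta=10^{-3},\qquad\lambda=20/\kappa\in(0,10].$$

Let $P$ be the orthogonal projector on a subspace $\mathcal Y$, and let $P^\perp=I-P$. *Eliminating* $\mathcal Y$ from $A$ means forming the Schur complement

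$$\hat A=P^\perp AP^\perp-P^\perp AP\,(PAP)^{-1}PAP^\perp,$$

regarded as an operator on $\mathcal Y^\perp$. An elimination may be carried out in stages.

### 2.2 Definition of a Chain

A symmetric matrix $A$ is a *chain of length* $t$ if the following three conditions hold. We set $s_{-1}=\beta_{-1}=0$.

**(C1)** There are unit vectors $h_i,v_i$ for $0\le i\le t$, with $h_0=v_0=b$. The subspaces $\Pi_i=\operatorname{span}(h_i,v_i)$ are mutually orthogonal. The cosines $\gamma_i=h_i^Tv_i$ are positive, and $1-\gamma_i^2\le(3\theta)^2$.

**(C2)** $A=(2+\lambda)I+L+J$, where $\|J\|\le\theta$ and

$$L=-h_0h_0^T+\sum_{i<t}\big[(s_i-1)h_{i+1}h_{i+1}^T-s_i\,h_i\vee h_{i+1}\big],\qquad|s_i-1|\le0.01 .$$

**(C3)** Let $\mathcal Y_t$ be the sum of the spaces $\Pi_i\cap v_i^\perp$ for $i<t$, and let $\hat A$ result from eliminating $\mathcal Y_t$. Then for $0\le i<t$,

$$\hat Av_i=-\beta_{i-1}v_{i-1}+(\lambda+\beta_{i-1}+\beta_i)v_i-\beta_iv_{i+1},\qquad|\beta_i-s_i|\le1.5\,\theta .\tag{2.2a}$$

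In particular $0.988\le\beta_i\le1.012$. The matrix $(2+\lambda)I-bb^T$ is a chain of length $0$.

The first lemma says that the elimination changes little.

**Lemma 2.1.** *Assume (C1) and (C2), and let $P$ project on $\mathcal Y_t$. Then $PAP\succeq(1+\lambda)P$ and $\|P^\perp AP\|\le13\theta$. Moreover, on $\mathcal Y_t^\perp$,*

$$\hat A=(2+\lambda)I+P^\perp LP^\perp+F,\qquad\|F\|\le1.2\,\theta .$$

*Proof.* The matrix $L$ acts within the span of the $h_i$, and $\|L\|\le4$. By (C1), a unit vector of $\mathcal Y_t$ has a component of length at most $3\theta$ in that span. Hence $\|LP\|\le12\theta$ and $\|(L+J)P\|\le13\theta$, which gives the first two claims. Finally $\|F\|\le\|J\|+(13\theta)^2\le1.2\theta$. □

### 2.3 Adding a Link

A link accompanied by any small correction can be tuned, by one scalar, so that (2.2a) holds exactly.

**Lemma 2.2.** *Let $A$ be a chain of length $t$, and let $g$ be a unit vector orthogonal to $\Pi_0,\dots,\Pi_t$. For $0.99\le s\le1.01$ let*

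$$Y(s)=(s-1)gg^T-s\,h_t\vee g+Z(s),$$

*where $Z(s)$ is symmetric and continuous in $s$. Suppose that $\|J+Z(s)\|\le\theta$, and that $Y(s)$ annihilates $\Pi_0,\dots,\Pi_{t-1}$. Then for some $s$ the matrix $A+Y(s)$ is a chain of length $t+1$. It has $h_{t+1}=g$, it has $J+Z(s)$ in place of $J$, and the earlier $h_i,v_i,s_i,\beta_i$ are unchanged.*

We then say that the new chain *extends* the old one.

*Proof.* Let $\hat A(s)$ result from eliminating $\mathcal Y_{t+1}$ from $A+Y(s)$. Eliminating $\mathcal Y_t$ first gives $\hat A+Y(s)$, which still satisfies (2.2a) for $i<t$. The right side of (2.2a) is orthogonal to $\Pi_t\cap v_t^\perp$, so eliminating this last direction also preserves (2.2a). By symmetry,

$$\hat A(s)v_t=-\beta_{t-1}v_{t-1}+\alpha v_t-w,\qquad w\perp\Pi_0,\dots,\Pi_t,$$

where $\alpha$ and $w$ depend continuously on $s$.

The new matrix $L$ maps $v_t$ to $\gamma_t[-s_{t-1}h_{t-1}+(s_{t-1}-1)h_t-sg]$. Lemma 2.1 does not involve the last vector $v_{t+1}$, so it applies to $A+Y(s)$. It gives

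$$|\alpha-2-\lambda-\gamma_t^2(s_{t-1}-1)|\le1.2\theta,\qquad|w-s\gamma_tg|\le1.2\theta .$$

Since $1-\gamma_t^2\le9\theta^2$, we have $\big||w|-s\big|\le1.5\theta$. Using also $|\beta_{t-1}-s_{t-1}|\le1.5\theta$, we obtain

$$\big|(\alpha-\lambda-\beta_{t-1}-|w|)-(1-s)\big|<5\theta<0.01 .$$

So $\alpha-\lambda-\beta_{t-1}-|w|$ changes sign on $[0.99,1.01]$. Take $s$ to be a zero, and put $\beta_t=|w|$ and $v_{t+1}=w/\beta_t$. Then (2.2a) holds for $i=t$.

The angle between $v_{t+1}$ and $g$ is acute, with sine at most $1.2\theta/(s\gamma_t)<3\theta$. Both vectors are orthogonal to the earlier $\Pi_i$. Thus (C1) holds. □

### 2.4 Properties of Chains

**Lemma 2.3.** *A chain of length $t\ge1$ satisfies $0.9\lambda I\preceq A\preceq0.9\lambda\kappa I$. Also $b^TA^{-1}b=1/\rho_0$, where*

$$\lambda+0.97\le\rho_t\le\lambda+1.03,\qquad\rho_i=\lambda+\frac{\beta_i\rho_{i+1}}{\beta_i+\rho_{i+1}}\quad(i<t).\tag{2.4a}$$

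*Proof.* Write $u\in\mathcal Y_t^\perp$ as $\sum_{i<t}\xi_iv_i+z$, with $z\perp\Pi_0,\dots,\Pi_{t-1}$. Put $\xi_t=v_t^Tz$. By (2.2a),

$$u^T\hat Au=\sum_{i<t}\big[\lambda\xi_i^2+\beta_i(\xi_i-\xi_{i+1})^2\big]+\phi(z),\qquad\phi(z)=z^T\hat Az-\beta_{t-1}\xi_t^2 .\tag{2.4b}$$

Now $z^TLz=(s_{t-1}-1)(h_t^Tz)^2$. So Lemma 2.1 gives $\phi(z)\ge(\lambda+0.97)|z|^2$ and $\phi(v_t)\le\lambda+1.03$.

Let $\rho_i$ be the minimum, subject to $\xi_i=1$, of $\phi(z)$ plus the terms of (2.4b) with index at least $i$. Then (2.4a) holds. Since $b=v_0\perp\mathcal Y_t$, we have $b^TA^{-1}b=v_0^T\hat A^{-1}v_0=1/\rho_0$.

Equation (2.4b) also shows that $\hat A\succeq\lambda I$. We have

$$A=(I+K)^T\operatorname{diag}(PAP,\hat A)(I+K),\qquad K=(PAP)^{-1}PAP^\perp,$$

with $\|K\|\le13\theta$. Hence $A\succeq0.9\lambda I$. Finally (C2) gives $A\preceq(\lambda+5)I$, and $\lambda+5\le18=0.9\lambda\kappa$. □

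Multiplication by a known constant does not change the problem, so chains are admissible Hessians. We next show that the far end of a chain still affects the minimum value.

**Lemma 2.4.** *Let $\mu=\sqrt\lambda$ and $\ell=\lceil1/\mu\rceil$. Let $A$ be a chain of length $t\ge1$, and let $A'$ be obtained from it by $\ell$ extensions. Then*

$$1-\frac{b^TA^{-1}b}{b^TA'^{-1}b}\ \ge\ \frac1{300}\,e^{-54t/\sqrt\kappa}.$$

*Proof.* Let $\rho_i$ and $\rho_i'$ belong to $A$ and $A'$, and put $D_i=1-\rho_i'/\rho_i$. We must bound $D_0$.

We have $\rho'_{t+1}\le11.03$ and $\beta_t\le1.012$, so $\rho_t'\le\lambda+0.93$. Therefore $D_t\ge0.04/10.97>1/300$. For $i<t$ the two chains share $\beta_i$, and (2.4a) gives

$$D_{i+1}=D_i\Big[1+\lambda\Big(\frac1{\beta_i}+\frac1{\rho_{i+1}}\Big)\Big]\Big[1+\frac{\rho'_{i+1}}{\beta_i}\Big].\tag{2.4c}$$

The function $\beta\rho/(\beta+\rho)$ increases with $\rho$ and is at least $\rho-\rho^2/\beta$. Downward induction from $i=t$ therefore gives $\rho_i\ge\mu/2$. Since $\lambda\le\sqrt{10}\,\mu$, the first bracket in (2.4c) is at most $1+6\mu$.

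For $i\le t$, use in (2.4b) for $A'$ the test values $\xi_{i+j}=\max(1-j/\ell,0)$ and $z=0$. This gives

$$\rho_i'\le\lambda\ell+1.012/\ell\le5.2\mu .$$

So the second bracket is also at most $1+6\mu$. Hence $D_0\ge D_te^{-12t\mu}$, and $12\sqrt{20}<54$. □

## Chapter 3. The Adversary

### 3.1 Epochs

Fix $\delta=10^{-15}$; we make no attempt to obtain good constants. We group the rounds into *epochs*. The first round opens epoch 1. Each subsequent round is added to the current epoch, and its measurements are called *late*, unless this would give the epoch more than $\delta n$ late measurements. In that case the round opens the next epoch. Epochs after the algorithm has stopped are empty.

Every opening but the first accounts for more than $\delta n$ measurements, namely its own and the late ones just before it. So $m$ measurements in $r$ rounds occupy at most

$$\min\{r,\ 1+m/(\delta n)\}\quad\text{epochs.}\tag{3.1a}$$

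The adversary adds one link per epoch. It does so after seeing the matrices $M$ of the opening round, but before answering them.

### 3.2 Construction

The idea for controlling the corrections is to forbid them, temporarily, in directions where they have already grown large. This is in the spirit of the Beck–Fiala argument in discrepancy theory [13]. For a symmetric matrix $J$, let $E(J)$ be the span of the eigenvectors whose eigenvalues exceed $\theta/2$ in absolute value.

**Lemma 3.1.** *Let $n\ge\delta^{-2}$, and consider a deterministic algorithm that makes at most $\delta n^2$ measurements. There are chains $A_t$ of length $t$, for $t\le\delta n$, each extending the one before, with the following property. If epoch $t$ is answered from $A_t$ for each $t$, then $A_{t+1}$ agrees with all the answers of epochs $1,\dots,t$.*

*Proof.* Put $K=5000$. Besides $A_t$ and its correction $J_t$, we maintain a subspace $S_t$ of symmetric matrices. Let $Q_t$ be the orthogonal projector on $S_t^\perp$ in the Frobenius inner product. The induction hypothesis is as follows.

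(i) Every $Y\in S_t$ annihilates $\Pi_0,\dots,\Pi_{t-1}$ and $E(J_{t-1})$. It is also orthogonal to all measurements up to and including the opening round of epoch $t$. Moreover $h_t\perp E(J_{t-1})$.

(ii) $\sum_j\|Q_t(h_t\vee e_j)\|_F^2\le32K\delta n$, where the $e_j$ are the coordinate vectors.

(iii) $\|J_t\|_F^2\le t\theta$, and $\theta I\pm J_t\succeq\frac12(\theta I\pm J_{t-1})\succeq0$.

We start with $A_0=(2+\lambda)I-bb^T$ and $J_0=J_{-1}=0$, and let $S_0$ be the whole space. Suppose now that epoch $t+1\le\delta n$ opens. By (iii), $E(J_t)$ and $E(J_{t-1})$ each have dimension at most $4t/\theta$.

*Step 1. The next subspace.* Let $S_{t+1}$ consist of the symmetric $Y$ such that

- $Y$ annihilates $\Pi_0,\dots,\Pi_t$ and $E(J_t)$;
- $Y$ is orthogonal to $J_t$ and to every measurement posed so far, including the new round.

Its codimension is

$$d\le\delta n^2+1+n(2t+2+4t/\theta)\le K\delta n^2 .$$

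Note that $S_{t+1}$ is fixed before the new vector is chosen.

*Step 2. The next vector.* Let $G$ be the space of vectors $g$ such that

- $g$ is orthogonal to $\Pi_0,\dots,\Pi_t$, to $E(J_{t-1})$ and to $E(J_t)$;
- $(I-Q_t)(h_t\vee g)$ is orthogonal to the late measurements of epoch $t$;
- $Q_t(h_t\vee g)$ is orthogonal to $J_t$.

These are at most $2t+2+8t/\theta+\delta n+1\le n/2$ linear conditions. So $\nu=\dim G\ge n/2$.

Take $g$ uniform on the unit sphere of $G$, and put

$$Z_1=Q_t(h_t\vee g),\qquad Z_2=Q_{t+1}(gg^T).$$

Let $M_1,\dots,M_d$ be an orthonormal basis of $S_{t+1}^\perp$. Since $\mathbb E\,gg^T\preceq(2/n)I$, we have

$$\mathbb E\sum_j\|Q_{t+1}(g\vee e_j)\|_F^2=4\,\mathbb E\sum_i|M_ig|^2\le8K\delta n .$$

For the same reason (ii) gives $\mathbb E\|Z_1\|_F^2\le64K\delta$.

Let $P_G$ project on $G$. The fourth moments of the sphere and Bessel's inequality give

$$\mathbb E\|Z_2\|_F^2=\sum_i\frac{\langle M_i,P_G\rangle^2+2\|P_GM_iP_G\|_F^2}{\nu(\nu+2)}\le\frac{\nu+2d}{\nu^2}\le10K\delta .$$

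By Markov's inequality, some $g$ makes all three quantities at most four times these bounds. Fix such a $g$. Then (ii) holds at $t+1$ with $h_{t+1}=g$, and

$$\|Z_1\|_F,\ \|Z_2\|_F\le\theta/17 .$$

*Step 3. The link.* For $0.99\le s\le1.01$ put

$$Y(s)=(s-1)(I-Q_{t+1})(gg^T)-s\,(I-Q_t)(h_t\vee g).$$

The first term lies in $S_{t+1}$. The second lies in $S_t$ and is orthogonal to the late measurements of epoch $t$. Hence $Y(s)$ changes no answer already given, and it annihilates $\Pi_0,\dots,\Pi_{t-1}$. It has the form required in Lemma 2.2, with

$$Z(s)=sZ_1-(s-1)Z_2 .$$

*Step 4. The size of the correction.* Both $h_t\vee g$ and its projection on $S_t$ annihilate $E(J_{t-1})$, and so $Z_1$ does too. In the same way $Z_2$ annihilates $E(J_t)$.

Write $B_t=\theta I\pm J_t$, for either fixed sign. Then $B_t$ dominates $\theta/2$ times the projector on $E(J_t)^\perp$, and similarly for $B_{t-1}$. Both $sZ_1$ and $(s-1)Z_2$ have norm at most $\theta/16$. Therefore, by (iii),

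$$B_t\pm Z(s)\succeq B_t-\tfrac18B_{t-1}-\tfrac18B_t\succeq\tfrac12B_t\succeq0 .$$

In particular $\|J_t+Z(s)\|\le\theta$ for every $s$ in the interval.

Next, $\langle J_t,Z_1\rangle=0$ by the choice of $G$. Also $\langle J_t,Z_2\rangle=g^TJ_tg$, because $J_t\in S_{t+1}^\perp$. So

$$\|J_t+Z(s)\|_F^2\le t\theta+0.02\,\theta+(\theta/8)^2\le(t+1)\theta .$$

Lemma 2.2 now supplies an $s$ for which $A_{t+1}=A_t+Y(s)$ extends $A_t$. We have verified (i)–(iii) at $t+1$. □

By Lemma 2.3, the answers given up to any moment are those of an admissible Hessian. The algorithm's limits on rounds and measurements therefore apply throughout.

### 3.3 Proof of Theorem 1.2

Take $c_0$ so small that $m=0$ whenever $n<\delta^{-2}$. In that case one of $A=I$ and $A=2I$ gives error at least $1/3$. So let $n\ge\delta^{-2}$ and $c_0\le\delta^2/4$, and suppose first that $\kappa\le\delta^2n^2$.

Append one more round to the algorithm, in which it measures $x^TAx$ at its output $x$. By (3.1a), the number $t$ of nonempty epochs satisfies

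$$1\le t\le2+\delta^{-1}\min\{r,\ m/n\}\qquad\text{and}\qquad t\le\delta n/2 .$$

Also $\ell\le\delta n/2$. Thus Lemma 3.1 provides both $A=A_t$ and $A'=A_{t+\ell}$. These give the same answers, so they lead to the same output $x$, and $x^TA'x=x^TAx$. Hence

$$\|x-A'^{-1}b\|_{A'}^2=x^TAx-2b^Tx+b^TA'^{-1}b\ \ge\ b^TA'^{-1}b-b^TA^{-1}b .$$

By Lemma 2.4, the error on $A'$ satisfies

$$\operatorname{err}(x)^2\ge\tfrac1{300}e^{-54t/\sqrt\kappa},$$

which is the required bound.

If $\kappa>\delta^2n^2$, apply the same argument with $\delta^2n^2$ in place of $\kappa$. Since $t\le\delta n/2$, the error is then at least an absolute constant. □

### 3.4 Proof of Theorem 1.1

Method a) takes at most $\lceil2n/p\rceil\lceil R\rceil$ rounds. Method b) takes $\lceil(n+1)(n+2)/(2p)\rceil$ rounds. Since $R>0.9$, these give the upper bound on $N$.

For the lower bound, note that $N\ge1$, because $b$ is unknown. Fix an integer $j\ge1$ with $2^{-j}\le c_0$. Run an optimal algorithm $j$ times, each time moving the origin to the previous output. This attains error $\varepsilon^{j}$. Running it $2j$ times attains error $\varepsilon^{2j}\le c_0\varepsilon^j$, using $2jN$ rounds and at most $2jNp$ values.

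If $2jNp>c_0n^2$, then $N\ge cn^2/p$. Otherwise Theorem 1.2 applies and gives

$$j\log(1/\varepsilon)\le2jC_0N\min\{1,\ p/n\}/\sqrt\kappa .$$

That is, $N\ge c\,(1+n/p)R$. □

# Part II. Randomized Algorithms

## Chapter 4

### 4.1 Outline

The adversary of Part I adapts to the algorithm, so it says nothing about randomized methods. We now need a single distribution of quadratics. We take the worst tridiagonal matrix for the Krylov iteration and replace each link by a random rotation. A very small Gaussian term is added, so that an exact measurement carries only a finite amount of information.

To find the minimum, the algorithm must follow a vector through the rotations, and we show that it advances by one rotation per round. The scheme is that of pointer chasing [14]. A tridiagonal quadratic shared between machines was used for a related purpose in [15].

We quote two results.

**(F1)** Let $\pi$ be a probability measure on $SO(d)$, $d\ge3$. It can be coupled with Haar measure so that
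$$\mathbb E\|U-U'\|_F^2\le(C/d)\operatorname{KL}(\pi\,\|\,\mathrm{Haar}).$$
This follows from the logarithmic Sobolev inequality on $SO(d)$ [16, Theorem 5.16] and the theorem of Otto and Villani [17].

**(F2)** Let $W$ be a standard Gaussian element of the symmetric $n\times n$ matrices with the Frobenius inner product. Then $\mathbb P(\|W\|>2\sqrt n)\le2e^{-n/6}$ [18, Theorem II.11].

### 4.2 The Distribution

The following lemma expresses the known sharpness of the Chebyshev bound [19]. We include a proof to have it in the form we need.

**Lemma 4.1.** *There is a symmetric tridiagonal matrix $T$, indexed by $0,\dots,r$ and with spectrum in $[1,\kappa]$, such that*

$$(T^{-1})_{r0}^2\ \ge\ \varepsilon_r^2\,(T^{-1})_{00}\,(T^{-1})_{rr}.$$

*Proof.* Let $z_0,\dots,z_r$ be the extreme points of the Chebyshev polynomial of degree $r$ on $[1,\kappa]$. Let $l_i$ be the value at $0$ of the $i$th Lagrange polynomial for these nodes. The signs of the $l_i$ alternate, so $\sum|l_i|=1/\varepsilon_r$.

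Obtain $T$ by tridiagonalizing $\operatorname{diag}(z_i)$, starting from the unit vector whose squared entries are proportional to $z_i|l_i|$. The vectors with last entry zero are then exactly the vectors $q(T)e_0$ with $\deg q<r$.

Put $f(z)=1-zq(z)$. As an approximation to $T^{-1}e_0$, the vector $q(T)e_0$ has squared relative error

$$\varepsilon_r\sum|l_i|f(z_i)^2\ \ge\ \varepsilon_r^2\Big(\sum l_if(z_i)\Big)^2=\varepsilon_r^2 .$$

The least squared relative error among vectors with last entry zero is $(T^{-1})_{r0}^2/[(T^{-1})_{rr}(T^{-1})_{00}]$. □

Let $d=\lfloor n/(r+1)\rfloor\ge n/(4r)$. Let $U_1,\dots,U_r$ be independent Haar elements of $SO(d)$, and let $v_0$ be an independent uniform unit vector in $\mathbb R^d$. Put $v_j=U_jv_{j-1}$.

Define $\bar A$ to be block tridiagonal, with diagonal blocks $T_{jj}I$ and subdiagonal blocks $T_{j,j-1}U_j$. On any leftover coordinates let it be the identity. Let $b=(v_0,0,\dots,0)$.

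A block diagonal orthogonal similarity takes the main part of $\bar A$ to $T\otimes I$. So $I\preceq\bar A\preceq\kappa I$, and block $j$ of $\bar x=\bar A^{-1}b$ is $(T^{-1})_{j0}v_j$.

The Hessian presented to the algorithm is

$$A=(1-\tau)\bar A+\tau\Big(\frac{\kappa+1}2I+\frac{\kappa-1}{4\sqrt n}W\Big),\qquad\tau=\frac{\eta\,\varepsilon_r}{10\kappa},\tag{4.2a}$$

where $W$ is as in (F2) and independent of everything else. If $\|W\|\le2\sqrt n$, then $I\preceq A\preceq\kappa I$ and $\|A-\bar A\|\le\tau\kappa$.

### 4.3 Information About Each Rotation

Fix the random choices of the algorithm. We may assume that its measurements $M_1,\dots,M_m$ are orthonormal or zero, since orthogonalizing them requires no answers. For the nonzero $M_i$, the numbers $\langle M_i,W\rangle$ are then independent standard normal variables, independent also of the $U_j$ and $v_0$.

Let $B_j$ be the part of $(1-\tau)\bar A$ that contains $U_j$, and let $\sigma=\tau(\kappa-1)/(4\sqrt n)$. Apart from a known constant, the $i$th answer may be generated as $\sum_{j=1}^r y_{ij}$, where

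$$y_{ij}=\langle M_i,B_j\rangle+\sigma r^{-1/2}g_{ij}$$

and the $g_{ij}$ are independent standard normal variables. This does not alter the joint law of the $U_j$, $v_0$ and the output.

Let $\mathcal F_t$ record all the $y_{ij}$ of the first $t$ rounds, together with $v_0$ if $t\ge1$. The likelihood is a product over $j$. Hence $U_1,\dots,U_r$ are independent given $\mathcal F_t$.

**Lemma 4.2.** *For each $j$, the mutual information between $U_j$ and $\mathcal F_r$ is at most*

$$\mathcal I=\frac m2\log\Big(1+\frac{8n^2}{m\tau^2}\Big).$$

*Proof.* By the conditional independence, only the $y_{ij}$ with this index $j$ contribute to the chain rule. The $i$th contributes at most $\frac12\log(1+r\,\mathbb E\langle M_i,B_j\rangle^2/\sigma^2)$.

We have $|T_{j,j-1}|\le(\kappa-1)/2$. So Bessel's inequality gives

$$\sum_i\langle M_i,B_j\rangle^2\le\|B_j\|_F^2\le(\kappa-1)^2d/2 .$$

Now use $rd\le n$ and the concavity of the logarithm. □

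### 4.4 One Rotation per Round

**Lemma 4.3.** *There is a uniform unit vector $u_r\in\mathbb R^d$, independent of $\mathcal F_r$, such that*

$$(\mathbb E|v_r-u_r|^2)^{1/2}\le Cr\sqrt{\mathcal I}/d .$$

*Proof.* Apply (F1) to the law of $U_j$ given $\mathcal F_j$. Choose the coupling measurably as a function of that law, and realize it with an auxiliary random variable $\omega_j$. This gives $U_j'$, which is Haar distributed given $\mathcal F_j$ and satisfies

$$\mathbb E\|U_j-U_j'\|_F^2\le C\mathcal I/d .$$

Put $u_0=v_0$ and $u_j=U_j'u_{j-1}$. We need two independence statements.

First, $u_j$ is uniform given $\mathcal F_j$. For $j=0$ this is clear. For $j\ge1$, the vector $u_{j-1}$ is a function of $\mathcal F_j$ and the pairs $(U_i,\omega_i)$ with $i<j$. Given $\mathcal F_j$, these are independent of the Haar matrix $U_j'$.

Second, $u_j$ is independent of $(U_{j+1},U'_{j+1})$. The measurements of round $j+1$ are determined by $\mathcal F_j$. So the law of $U_{j+1}$ given $\mathcal F_{j+1}$ depends only on $\mathcal F_j$ and on the numbers $y_{i,j+1}$ of that round. Therefore $(U_{j+1},U'_{j+1})$ is a function of $\mathcal F_j$, $U_{j+1}$, $\omega_{j+1}$ and the new noise variables $g_{i,j+1}$. Given $\mathcal F_j$, the last three are independent of $u_j$. Together with the first statement, this proves the second.

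It follows that $\mathbb E|(U_{j+1}-U'_{j+1})u_j|^2\le C\mathcal I/d^2$. Since

$$v_{j+1}-u_{j+1}=U_{j+1}(v_j-u_j)+(U_{j+1}-U'_{j+1})u_j,$$

the lemma follows from the triangle inequality in $L^2$. □

### 4.5 Proof of Theorem 1.3

The quantity $\mathcal I$ increases with $m$. At the largest permitted $m$ we have $8n^2/(m\tau^2)\le800c^{-1}e^{5\Lambda}$. Hence

$$\mathcal I\le c\,\big(5+\log(801/c)\big)\,\eta^2n^2/r^4 .$$

Let $w$ be a unit vector parallel to block $r$ of the output $x$, chosen arbitrarily if that block is zero. It is determined by $\mathcal F_r$. If $c$ is small enough, Lemma 4.3 gives

$$(\mathbb E(w^Tv_r)^2)^{1/2}\le d^{-1/2}+Cr\sqrt{\mathcal I}/d\le\eta/2 .$$

By Markov's inequality and (F2), with probability at least $1-\eta$ we have both $(w^Tv_r)^2\le\eta/2$ and $\|W\|\le2\sqrt n$. Suppose that both hold.

Block $r$ of $x-\bar x$ then has squared length at least $(1-\eta/2)(T^{-1})_{r0}^2$. Any vector whose block $r$ has length $\xi$ has squared $\bar A$-norm at least $\xi^2/(T^{-1})_{rr}$. Also $\|\bar x\|_{\bar A}^2=(T^{-1})_{00}$. So Lemma 4.1 gives

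$$\|x-\bar x\|_{\bar A}\ge(1-\eta/2)\,\varepsilon_r\|\bar x\|_{\bar A}.$$

Put $\zeta=\tau\kappa=\eta\varepsilon_r/10$. Then $(1-\zeta)\bar A\preceq A\preceq(1+\zeta)\bar A$, and so $\|x^*-\bar x\|_{\bar A}\le2\zeta\|\bar x\|_{\bar A}$. Consequently

$$\operatorname{err}(x)\ge(1-\zeta)\big[(1-\eta/2)\varepsilon_r-2\zeta\big]\ge(1-\eta)\varepsilon_r .$$

This holds for every fixing of the algorithm's random choices. Averaging over them, some admissible pair $(A,b)$ has the stated property. □

**Corollary.** *Let $\kappa\ge2$, $0<\varepsilon\le1/2$ and $1\le p\le cn^2/R^6$. Suppose a randomized algorithm takes $p$ values per round, and attains error $\varepsilon$ with probability at least $2/3$ on every quadratic (1.1a). Then it needs more than $R/6$ rounds.*

*Proof.* At least one round is needed. Suppose $1\le r\le R/6$, and take $\eta=1/4$. By (1.1b), $\varepsilon_r\ge\sqrt\varepsilon$, and hence $\Lambda\le CR$. For small enough $c$ the hypotheses of Theorem 1.3 hold with $m=rp$. So on some quadratic the error is at least $\frac34\sqrt\varepsilon>\varepsilon$ with probability at least $3/4$. □

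## Chapter 5

### 5.1 Discussion

The lower bounds apply to every class of functions that contains the quadratics (1.1a). Because they hold for general measurements, they also cover methods that mix values, line searches, gradients and columns of the Hessian. They are worst-case statements, and do not exclude gains on sparse Hessians or clustered spectra.

For deterministic algorithms the order of the complexity is determined for all $n$ and $p$. For randomized algorithms the Corollary and method a) give the same order when $n\le p\le cn^2/R^6$. We have not proved Theorem 1.1 for randomized algorithms outside this range. The distribution of Chapter 4 cannot do so for all $p$, since its rotations have only about $n^2/r$ entries in total. A complete result would need a dense distribution in which the successive links are themselves hidden.
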